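\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathbb F}
\newcommand{\MM}{\mathcal M}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\eps}{\epsilon}
\newcommand{\sch}{\operatorname{sc}}
\newcommand{\fh}{\widehat f_n}
\newcommand{\hh}{\widehat h}

\begin{document}

\title{On Scale Mixture Maximum Likelihood Estimators at Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit distribution at zero of the maximum likelihood estimators of convex, $k$-monotone and completely monotone densities, and of scale mixtures of normal densities. The true density may be any member of the model, bounded or not, for which the sample minimum has a limit law. The rescaled estimator converges to the solution of a likelihood problem for a Poisson process on the half line, and we prove that this solution is unique. We also obtain the limit law of the maximal relative error and the exact range in which the estimator is ratio consistent. In place of the switching relation available for the Grenander estimator, we localize the likelihood equations with a self-similar Markov semigroup.
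\end{abstract}

\maketitle

\section{Introduction and Main Results}

Suppose that $X_1,\dots,X_n$ are independent, with distribution function $F_0$ and density
\begin{equation}\label{model}
f_0(x)=\int_{(0,\infty)}\lambda\kappa(\lambda x)\,H_0(d\lambda),\qquad x>0 .
\end{equation}
The kernel $\kappa$ is known and the probability measure $H_0$ is not. Let $\FF_n$ be the empirical distribution function, and let $\widehat H_n$ and $\fh$ be maximum likelihood estimators (MLEs) of $H_0$ and $f_0$.

For $\kappa=1_{[0,1]}$ the model consists of all decreasing densities, and the MLE is the Grenander estimator, which we denote by $\widetilde f_n$. Woodroofe and Sun \cite{WS} proved that $\widetilde f_n(0)/f_0(0)\to_d1/U$ for bounded $f_0$, with $U$ uniform on $(0,1)$. Kulikov and Lopuha\"a \cite{KL} studied $\widetilde f_n$ at points tending to zero. Balabdaoui, Jankowski, Pavlides, Seregin and Wellner \cite{BJPSW} allowed $f_0$ to be unbounded, and posed for the Grenander estimator three questions that apply to every kernel.
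\begin{description}
\item[Q1] What are the order and the limit law of $\fh(0)$?
\item[Q2] Does $\fh$, rescaled near zero, converge as a process?
\item[Q3] How large is $|\fh/f_0-1|$ on intervals $(0,c_n]$?
\end{description}
They answered them, on the scale of the sample minimum, under Gnedenko's condition
\begin{equation}\label{gned}
\lim_{x\searrow0}F_0(tx)/F_0(x)=t^\gamma,\quad t>0,\qquad\text{for some }\gamma\in(0,1].
\end{equation}
This condition holds exactly when the rescaled minimum has a nondegenerate limit. Their proof uses the switching relation, which turns statements about $\widetilde f_n$ into statements about the maximizer of a one-dimensional process.

We answer the three questions for the kernels
\begin{description}
\item[A$_k$] $\kappa(x)=k(1-x)_+^{k-1}$, for an integer $k\ge2$;
\item[B$_r$] $\kappa(x)=e^{-x^r}/\Gamma(1+1/r)$, for a real $r\ge1$.
\end{description}
From now on $\kappa$ is one of these. Kernel {\bf A}$_2$ gives the convex decreasing densities, {\bf A}$_k$ the $k$-monotone densities, and {\bf B}$_1$ the completely monotone densities. After taking absolute values of the data, {\bf B}$_2$ gives the scale mixtures of centered normal densities.

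For convex densities, the limit theory at interior points is due to Groeneboom, Jongbloed and Wellner \cite{GJWb}. Motivated by Hampel's bird migration problem, which calls for $f_0'(0)$, Balabdaoui \cite{B07} avoided the inconsistency at zero by evaluating the least squares estimator at $n^{-\alpha}$. The $k$-monotone MLE was studied in \cite{BW07,BW10}, and Gao and Wellner \cite{GW} showed that it is $O_p(1)$ at zero when $f_0$ is bounded. Jewell \cite{J} proved consistency of the completely monotone MLE. Balabdaoui, Foucart and Wellner \cite{BFW} pointed out the absence of any limit distribution for that estimator, and the lack of a substitute for the switching relation even in the convex case. There are related boundary results for convex regression \cite{GS} and log-concave densities \cite{RD}. We know of no earlier limit law at zero for any of the kernels {\bf A}$_k$ or {\bf B}$_r$.

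These estimators have no explicit formula, so we describe the limit through its likelihood equations. Let $\MM$ be the cone of functions
\[
g(x)=\int_{[0,\infty)}\kappa(\lambda x)\,\mu(d\lambda),\qquad \mu\ge0,\quad\int(1+\lambda)^{-1}\mu(d\lambda)<\infty .
\]
They are continuous and nonincreasing on $(0,\infty)$, and $g(\infty)=\kappa(0)\mu(\{0\})$. Let $N$ be a measure on $(0,\infty)$ with $N(x)\equiv N((0,x])<\infty$ for all $x$. We call $g\in\MM$ a \emph{fit} to $N$ if $g>0$ $N$-almost everywhere and
\begin{equation}\label{fit}
\int\frac{\kappa(\lambda x)}{g(x)}\,N(dx)\le\frac1\lambda\ \text{ for all }\lambda>0,\quad\text{with equality for $\mu$-almost all }\lambda>0 .
\end{equation}
By Lindsay \cite{L}, the MLE exists and $n\fh$ is a fit to $n\FF_n$. If $g$ is a fit to $N$ and $s>0$, then $sg(s\,\cdot)$ is a fit to $N(s\,\cdot)$.

Let $\NN$ be a Poisson process of unit rate, and put $\Pi(t)=\NN(t^\gamma)$. The points of $\Pi$ are denoted by $T_1<T_2<\cdots$, and its intensity by $h_0(t)=\gamma t^{\gamma-1}$.

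\begin{thm}\label{thm:limit}
Let $\gamma\in(0,1]$. With probability one there is exactly one fit $\hh$ to $\Pi$ such that $\hh(t)/h_0(t)\to1$ as $t\to\infty$. Its representing measure $\widehat\mu$ is unique, finite and of bounded support.
\end{thm}

\begin{thm}\label{thm:main}
Assume \eqref{model} and \eqref{gned}. Let $nF_0(a_n)\to1$, and fix $x_1>0$ with $f_0(x_1)>0$.

\noindent{\rm(i)} We have
\[
na_n\fh(a_nt)\Rightarrow\hh(t)\qquad\text{in }C[0,\infty).
\]
The representing measures converge in law to $\widehat\mu$ in the weak topology, and their supports are bounded in probability.

\noindent{\rm(ii)} If $c_n\le x_1$ and $c_n/a_n\to c\in(0,\infty]$, then
\[
\sup_{0<x\le c_n}\bigg|\frac{\fh(x)}{f_0(x)}-1\bigg|\to_d
\max\bigg\{1_{\{f_0(0+)=\infty\}},\ \sup_{0<t<c}\bigg|\frac{\hh(t)}{h_0(t)}-1\bigg|\bigg\}.
\]

\noindent{\rm(iii)} For $y_n\in(0,x_1]$, we have $\fh(y_n)/f_0(y_n)\to_p1$ if and only if $nF_0(y_n)\to\infty$. In that case $\sup_{y_n\le x\le x_1}|\fh(x)/f_0(x)-1|\to_p0$.
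\end{thm}

Nothing is assumed about $H_0$ beyond \eqref{gned}. Part (ii) allows $c_n=x_1$, so it includes the limit law of the maximal relative error on a fixed interval.

Put $Y_{\kappa,\gamma}=\hh(0)$. The three growth regimes of \cite{BJPSW} follow by computing $a_n$.

\begin{cor}\label{cor:cases}
Assume \eqref{model}, and let $x\searrow0$ in the hypotheses below.
\begin{description}
\item[G0] If $f_0(0)<\infty$, then $\fh(0)/f_0(0)\to_dY_{\kappa,1}$ and $\sup_{[0,x_1]}|\fh/f_0-1|\to_dY_{\kappa,1}-1$.
\item[G1] If $f_0(x)\sim C_1(\log(1/x))^\beta$ with $\beta>0$, then $\fh(0)/(\log n)^\beta\to_dC_1Y_{\kappa,1}$.
\item[G2] If $f_0(x)\sim C_2x^{-\alpha}$ with $0<\alpha<1$, then
\[
n^{-\alpha/(1-\alpha)}\fh(0)\to_d\{C_2/(1-\alpha)\}^{1/(1-\alpha)}\,Y_{\kappa,1-\alpha}.
\]
\end{description}
\end{cor}

We do not have a closed form for the law of $Y_{\kappa,\gamma}$. The next result gives its tail and compares $\fh(0)$ with the Grenander estimator.

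\begin{prop}\label{prop:Y}
{\rm(i)} There is a constant $C=C(\kappa)$ such that $C^{-1}\widetilde f_n(0)\le\fh(0)\le C\widetilde f_n(0)$ for every sample.

\noindent{\rm(ii)} $Y_{\kappa,1}>1$ almost surely.

\noindent{\rm(iii)} $P(Y_{\kappa,\gamma}>y)\sim(c_\kappa/y)^\gamma$ as $y\to\infty$, where $c_\kappa=1$ for {\bf A}$_k$ and $c_\kappa=r^{-1/r}/\Gamma(1+1/r)$ for {\bf B}$_r$.
\end{prop}

\begin{rem}
For bounded $f_0$, the limit of $\fh(0)/f_0(0)$ thus has tail $(1+o(1))/y$ for every order of monotonicity, including complete monotonicity. This is the tail found by Woodroofe and Sun for $k=1$. To first order, a stronger shape constraint does not make a large spike at zero less likely.
\end{rem}

\begin{rem}
The indicator in Theorem \ref{thm:main}(ii) appears because $\fh$ is bounded, so that $\fh/f_0$ vanishes at a pole of $f_0$. It changes the limit only if $\gamma=1$. The same term should be added in Theorem 1.1(ii) and Corollary 1.3(iii) of the arXiv version of \cite{BJPSW}.
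\end{rem}

Section \ref{sec:loc} develops the relations that replace switching. Section \ref{sec:uniq} uses them to prove uniqueness in the Poisson problem. Section \ref{sec:mix} gives consequences for the mixing distribution. The proofs of the results above are completed in Appendix A, and Appendix B states the facts about subordinators that we use.

\section{Localization Relations}\label{sec:loc}

Positive constants $C,c$ may change from line to line and, unless we say otherwise, depend only on $\kappa$. We use freely that $z^p\kappa(z)$ is bounded for each $p\ge0$. When $g$ is a fit to $N$, we write $S(dx)=N(dx)/g(x)$.

\subsection{The relations}
To isolate the behavior near zero we would like to multiply $g$ by a cutoff function of $x$, but \eqref{fit} says nothing about such a product. It does allow us to multiply $\mu$ by a cutoff function of $\lambda$. The following theorem shows that the cutoff $1-e^{-u\lambda}$ acts on functions of $x$ as an operator with a positive quadratic form, for every increasing weight.

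\begin{thm}\label{thm:loc}
There are Markov kernels $P_u$, $u>0$, on $(0,\infty)$, with $P_u(x,[x,\infty))=1$, such that $Q_u\equiv\mathrm{Id}-P_u$ satisfies
\begin{equation}\label{Q}
Q_ug(x)=\int(1-e^{-u\lambda})\kappa(\lambda x)\,\mu(d\lambda),\qquad g\in\MM .
\end{equation}
Moreover, the following hold for a nonincreasing $\pi:(0,\infty)\to[0,1]$ with $\int\pi=1/\kappa(0)$.
\begin{description}
\item[L1] If $g$ is a fit to $N$ and $g_0\in\MM$, then $\int Q_u(g-g_0)\,(dx-dS)\le0$.
\item[L2] If $0<a<b$, $w$ is positive and nondecreasing on $[a,b]$, and $\delta$ is measurable and bounded on $[a,\infty)$, then
\[
2\int_a^bw\,\delta\,Q_u\delta\,dx\ge\int_a^bw\big\{(Q_u\delta)^2+\pi(x/u)\delta^2\big\}dx-\frac{u\,w(b)}{\kappa(0)}\sup_{x\ge b}\delta(x)^2 .
\]
\end{description}
\end{thm}

\begin{expl}
For {\bf B}$_1$ we have $P_u\psi(x)=\psi(x+u)$ and $\pi=1_{(0,1]}$. For {\bf A}$_k$, $P_u$ is the semigroup of a jump process. It stays at $x$ for an exponential time with mean $x$, and is then multiplied by a Pareto variable of index $k$.
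\end{expl}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Let $K(s)=\int_0^\infty x^{s-1}\kappa(x)dx$ for $s>0$. By Appendix B, $\phi(s)=K(s+1)/K(s)$ is the Laplace exponent of a subordinator $\xi$. Let $P_u$ be the semigroup of the associated Lamperti process, whose paths are nondecreasing. Undoing the time change gives
\[
\int_0^\infty P_v\kappa(x)\,dv=E\int_0^\infty xe^{\xi_t}\kappa(xe^{\xi_t})\,dt .
\]
The right side is continuous in $x>0$, since the integrand is at most $Ce^{-\xi_t}/x$. Its Mellin transform is $K(s+1)\int_0^\infty e^{-t\phi(s)}dt=K(s)$, so it equals $\kappa(x)$. The semigroup property now yields $P_u\kappa=\int_u^\infty P_v\kappa\,dv$, whence $P_u\kappa=e^{-u}\kappa$. By self-similarity $P_u[\kappa(\lambda\,\cdot)]=e^{-u\lambda}\kappa(\lambda\,\cdot)$, which proves \eqref{Q}.

Let $I=\int_0^\infty e^{-\xi_t}dt$, and let $V$ have density $\kappa$ and be independent of $I$. Since $EV^m=\phi(1)\cdots\phi(m)$, formula \eqref{moments} gives $E(VI)^m=m!$. Hence $VI$ is standard exponential; this is the factorization of Bertoin and Yor \cite{BY}. In terms of densities,
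\begin{equation}\label{factor}
e^{-x}=E[\kappa(x/I)/I],\qquad x\ge0 ,
\end{equation}
where the case $x=0$ follows by monotone convergence. Put $\pi(t)=P(1/I\ge t)$, so that $\int\pi=E(1/I)=1/\kappa(0)$.

The measures $\int_0^\infty P_u(x,\cdot)\,dx$ and $P(xI>u)\,dx$ both give $\kappa(\lambda\,\cdot)$ the integral $e^{-u\lambda}/\lambda$, for every $\lambda>0$. By \eqref{factor} they have the same finite Laplace transform. Therefore
\begin{equation}\label{sub}
\int_0^\infty P_u\psi\,dx=\int_0^\infty\psi(x)\{1-\pi(x/u)\}\,dx,\qquad\psi\ge0 .
\end{equation}

By \eqref{Q}, $Q_ug$ and $Q_ug_0$ are integrable, and their representing measures have no mass at $0$. Integrating \eqref{fit} gives $\int Q_ug\,dS=\int Q_ug\,dx$ and $\int Q_ug_0\,dS\le\int Q_ug_0\,dx$. This is {\bf L1}.

For {\bf L2}, write $2\delta Q_u\delta=(Q_u\delta)^2+\delta^2-(P_u\delta)^2$. Since $P_u$ moves mass to the right and $w$ is nondecreasing, Jensen's inequality gives, for $x\in[a,b]$,
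\[
w(x)(P_u\delta(x))^2\le P_u(w\delta^21_{[a,b]})(x)+w(b)\,P_u(x,(b,\infty))\sup_{y\ge b}\delta(y)^2 .
\]
By \eqref{sub}, the first term has integral at most $\int_a^bw\delta^2\{1-\pi(x/u)\}dx$. Again by \eqref{sub},
\[
\int_0^bP_u(x,(b,\infty))\,dx=b-\int_0^\infty P_u1_{(0,b]}\,dx=\int_0^b\pi(x/u)\,dx\le u/\kappa(0).
\]
Together these prove {\bf L2}.
\end{proof}

For $g\in\MM$ put $Lg(x)=\int\lambda\kappa(\lambda x)\mu(d\lambda)$. The functions $Q_ug$ and $Lg$ are nonincreasing, and
\begin{equation}\label{QL}
0\le Q_ug\le\min(g,\,uLg).
\end{equation}

\subsection{Bounds valid for all data}

\begin{lem}\label{lem:env}
There are constants $C_0,z_0,C$ such that every fit $g$ to a measure $N$ has the following properties, for all $y>0$.

\noindent{\rm(i)} $S(y)\le C_0y$. Consequently $g(x)\ge N([x,y])/(C_0y)$ for $0\le x\le y$, and every nonincreasing $\psi\ge0$ satisfies
\begin{equation}\label{tailS}
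\int_{(y,\infty)}\psi\,dS\le C_0\Big\{y\psi(y)+\int_y^\infty\psi\,dx\Big\}.
\end{equation}

\noindent{\rm(ii)} $\int_{[z_0/y,\infty)}\lambda^{-1}\mu(d\lambda)\le2N(y)$.

\noindent{\rm(iii)} $g(y)\le C\max\{g(\infty),\,\sup_{t\ge y}N(t)/t\}$.
\end{lem}

\begin{proof}
We use the following fact twice. If a measure $\sigma$ has $\sigma((0,t])\le Mt$ for all $t$, then $\int\psi\,d\sigma\le M\int\psi\,dx$ for nonincreasing $\psi\ge0$.

Choose $c_0>0$ with $\kappa(c_0)\ge\kappa(0)/2$. Taking $\lambda=c_0/y$ in \eqref{fit} gives $S(y)\le C_0y$. The lower bound for $g$ follows by monotonicity, and \eqref{tailS} follows from the fact above, applied to $\psi(\cdot\vee y)$.

Put $g_\Lambda(t)=\int_{[\Lambda,\infty)}\kappa(\lambda t)\mu(d\lambda)$ and $m_\Lambda=\int g_\Lambda\,dt=\int_{[\Lambda,\infty)}\lambda^{-1}d\mu<\infty$. By \eqref{fit}, $m_\Lambda=\int g_\Lambda\,dS$. Also $g_\Lambda(t)\le Cm_\Lambda/(\Lambda t^2)$. For a large constant $z_0\ge c_0$, \eqref{tailS} shows that $(z_0/\Lambda,\infty)$ contributes at most $m_\Lambda/4$ to $\int g_\Lambda\,dS$. Thus
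\begin{equation}\label{mass}
\tfrac34m_\Lambda\le\int_{(0,z_0/\Lambda]}\frac{g_\Lambda}{g}\,dN\le N(z_0/\Lambda),
\end{equation}
which proves (ii).

For (iii), let $M$ be any number larger than the maximum there. We may assume $g(y)>4M$. Choose $s>y$ with $g(s)=4M$, and let $\Lambda=z_0/s$. By \eqref{mass} and the fact above,
\[
\tfrac34m_\Lambda\le N(y)+\frac1{4M}\int_{(y,s]}g_\Lambda\,dN\le N(y)+\tfrac14m_\Lambda .
\]
Hence $g_\Lambda(y)\le m_\Lambda/y\le2M$. For the rest of $g$, (ii) gives
\begin{align*}
g(y)-g_\Lambda(y)&\le\kappa(0)\mu([0,c_0/s))+\kappa(0)\Lambda\,m_{c_0/s}\\
&\le2g(s)+2\kappa(0)(z_0/s)N(z_0s/c_0)\le CM.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:closed}
Let $N_m$ and $N$ be counting measures. Suppose that for every $j$ the $j$th smallest point of $N_m$ converges to that of $N$, missing points being placed at $\infty$. Let $g_m$ be a fit to $N_m$ whose measure $\mu_m$ converges weakly to a finite measure $\mu$. Then $g_m$ converges uniformly on bounded intervals to the function $g$ represented by $\mu$, and $g$ is a fit to $N$.
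\end{lem}

\begin{proof}
The monotone functions $g_m$ converge pointwise on $[0,\infty)$ to the continuous function $g$, hence uniformly on bounded intervals. By Lemma \ref{lem:env}(i), $g_m(x)\ge1/(C_0x)$ at each point $x$ of $N_m$. So $g>0$ at the points of $N$, and the atoms of $S_m$ converge to those of $S$. With \eqref{tailS}, this shows that $\Delta_m(\lambda)=1-\lambda\int\kappa(\lambda x)dS_m$ converges to the corresponding continuous function $\Delta$, uniformly on compact subsets of $(0,\infty)$. Hence $\Delta\ge0$, and $\int\chi\Delta\,d\mu=\lim\int\chi\Delta_m\,d\mu_m=0$ for every continuous $\chi$ with compact support in $(0,\infty)$.
\end{proof}

\subsection{A local error bound}
For a Lipschitz function $\psi$ on $[x,2x]$, put
\[
\langle\psi\rangle_x=\frac1x\int_x^{2x}\psi,\qquad
\|\psi\|_x=\sup|\psi|+x\sup|\psi'|+x\,\mathrm{TV}(\psi'),
\]
where the suprema and the total variation are taken over $(x,2x)$. Then $\|\psi_1\psi_2\|_x\le C\|\psi_1\|_x\|\psi_2\|_x$, and $\|1/\psi\|_x\le C\|\psi\|_x^2/(\inf\psi)^3$ for positive $\psi$.

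Our kernels satisfy $\|\kappa\|_z\le C\kappa(z/2)/(1+z)$. Indeed, for {\bf A}$_k$ the left side is bounded and vanishes for $z\ge1$, and for {\bf B}$_r$ it is at most $C(1+z)^{2r}e^{-z^r}$. Since $\|\kappa(\lambda\,\cdot)\|_x=\|\kappa\|_{\lambda x}$, every $g\in\MM$ satisfies
\begin{equation}\label{smooth}
\|g\|_x\le Cg(x/2),\qquad\|Q_ug\|_x\le C\min(1,u/x)\,g(x/2).
\end{equation}

Given $N$ and a reference function $g_0\in\MM$, put $G(x)=\int_0^xg_0$ and $W=N-G$. Fix $\eps=10^{-3}$. A \emph{dyadic} number is an integer power of $2$. We call a dyadic $x$ \emph{good} if $G(x)\ge1$ and
\[
|W(J)|\le G(x)^\eps\{1+G(x)|J|/x\}^{1/2}\qquad\text{for all intervals }J\subset(x,2x].
\]

\begin{lem}\label{lem:noise}
Let $x$ be dyadic and write $G=G(x)$.

\noindent{\rm(i)} If $N$ has intensity $g_0$, and is either a Poisson process or the counting measure of an i.i.d.\ sample, then $P(x\text{ is not good})\le C\exp(-cG^\eps)$.

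\noindent{\rm(ii)} If $x$ is good and $1/G\le\ell\le1$, then
\[
\Big|\int_{(x,2x]}\psi\,dW\Big|\le CG^{1/2+\eps}\big\{\ell^{-1/2}\langle|\psi|\rangle_x+\ell^{3/2}\|\psi\|_x\big\}.
\]
\end{lem}

\begin{proof}
(i) We may assume that $G$ is large. Since $g_0\le G/x$ on $(x,2x]$, a partition into $\lceil G\rceil$ equal cells gives each cell mean at most $1$. If $J$ is a union of consecutive cells, Bernstein's inequality shows that $|W(J)|$ exceeds a quarter of the allowed bound with probability at most $2\exp(-cG^\eps)$. There are $O(G^2)$ such intervals. Any other interval lies between two of them, at the cost of an error of at most $2$.

(ii) Divide $(x,2x]$ into $\lceil1/\ell\rceil$ equal intervals $J$. Integration by parts gives
\[
\Big|\int_J\psi\,dW\Big|\le CG^\eps(G\ell)^{1/2}\{\sup\nolimits_J|\psi|+\mathrm{TV}_J(\psi)\}.
\]
On $J$, the difference between $\psi$ and its chord has derivative bounded by $\mathrm{TV}_J(\psi')$. All norms on affine functions are equivalent, so the term in braces is at most $C\{|J|^{-1}\int_J|\psi|+|J|\,\mathrm{TV}_J(\psi')\}$. Now sum over $J$.
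\end{proof}

The next proposition is deterministic. We apply it to both the sample and the Poisson process.

\begin{prop}\label{prop:local}
Let $g$ be a fit to $N$, let $g_0\in\MM$ and $\delta=g-g_0$, and let $a<b$ be dyadic. Suppose that every dyadic $x\in[a,b)$ is good and that, for some $D$,
\begin{equation}\label{reg}
G(x)\le Dxg_0(2x)\ \text{ for }x\le b,\qquad D^{-1}\le g/g_0\le D\ \text{ on }[a/2,b].
\end{equation}
Put
\[
R_b=\frac{\sup_{x\ge b}\delta(x)^2}{g(b)}+\sup_{v>0}\frac1v\Big|\int_{(b,\infty)}Q_v\delta\,(dx-dS)\Big| .
\]
Then, for dyadic $u\in[a,b)$ and constants depending only on $\kappa$ and $D$,
\[
c\sup_{[u,2u]}|\delta/g_0|^3\le\langle(\delta/g_0)^2\rangle_u\le C\Big\{G(u)^{-4/5+2\eps}+\frac{G(a)+N(a)+uR_b}{G(u)}\Big\}.
\]
\end{prop}

\begin{proof}
Let $x\in[a,b)$ be dyadic. By \eqref{reg} and the inequality $tg_0(t)\le G(t)$, both $g$ and $g_0$ are comparable to $G(x)/x$ on $[x/2,2x]$. Also $G(2x)\ge(1+1/D)G(x)$. By \eqref{smooth}, $\|\delta/g_0\|_u\le C$, and this Lipschitz bound gives the first inequality.

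Fix $c_1>0$ with $\pi(2/c_1)>0$. Put $Q=Q_{c_1u}$ and $\psi=Q\delta/g$. We split the integral in {\bf L1} at $a$ and $b$. Since $-g_0\le Q\delta\le g$, the part over $(0,a]$ is at least $-G(a)-N(a)$. On $(a,b]$ we have $dx-dS=(\delta\,dx-dW)/g$. Hence
\[
\int_a^b\frac{\delta\,Q\delta}{g}\,dx\le G(a)+N(a)+c_1uR_b+\int_{(a,b]}\psi\,dW .
\]
The weight $w=1/g$ is nondecreasing, so {\bf L2} yields
\begin{equation}\label{basic}
cG(u)\langle(\delta/g_0)^2\rangle_u\le G(a)+N(a)+CuR_b+\sum_xe_x ,
\end{equation}
where the sum is over dyadic $x\in[a,b)$ and
\[
e_x=\int_{(x,2x]}\psi\,dW-\frac12\int_x^{2x}\psi^2g\,dt .
\]

Write $G=G(x)$, $s=\langle|\psi|\rangle_x$ and $v=\min(1,u/x)$. By \eqref{smooth}, $s\le\|\psi\|_x\le Cv$. By Lemma \ref{lem:noise}(ii),
\[
e_x\le CG^{1/2+\eps}(\ell^{-1/2}s+\ell^{3/2}v)-cGs^2 .
\]
If $Gv^2\ge1$, take $\ell=(Gv^2)^{-1/5}$ and maximize over $s$. If $Gv^2<1$, take $\ell=1$ and use $s\le Cv$. In both cases $e_x\le CG^{2\eps}(Gv^2)^{1/5}$.

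For $x\le u$ these bounds increase geometrically with $x$. For $x>u$, concavity gives $G(x)\le G(u)x/u$, so they are at most $CG(u)^{1/5+2\eps}(u/x)^{1/5-2\eps}$. Thus $\sum_xe_x\le CG(u)^{1/5+2\eps}$, and \eqref{basic} gives the result.
\end{proof}

\section{Uniqueness in the Poisson Problem}\label{sec:uniq}

In this section a \emph{solution} is a fit $h$ to $\Pi$ with $h/h_0\to1$ at infinity. By Lemma \ref{lem:env}(ii), its measure is carried by $[0,z_0/T_1]$ and is therefore finite. By \eqref{factor}, $h$ determines the Laplace transform of this measure, and hence the measure itself.

\begin{prop}\label{prop:uniq}
With probability one there is at most one solution.
\end{prop}

We first show that two solutions agree at the points $T_j$. As in the uniqueness proof for the Gaussian limit of convex estimation \cite{GJWa}, we test the equations of each solution against the other; here {\bf L2} controls the contribution from infinity. We then show, separately for the two families of kernels, that the values at the $T_j$ determine the solution.

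We take $g_0=h_0$, so that $G(x)=x^\gamma$. Note that $h_0\in\MM$: its measure is a multiple of $\lambda^{-\gamma}d\lambda$ if $\gamma<1$, and an atom at $0$ if $\gamma=1$. We work on the event that $T_j^\gamma/j\to1$ and all large dyadic $x$ are good. By Lemma \ref{lem:noise}(i) this event has probability one. Constants in pathwise bounds may depend on $\gamma$, on $\Pi$ and on the solutions considered.

\subsection{Values at the Poisson points}

\begin{lem}\label{lem:rate}
If $h$ is a solution, then for large dyadic $x$,
\[
\langle(h/h_0-1)^2\rangle_x\le CG(x)^{-4/5+2\eps},\qquad\sup_{[x,2x]}|h/h_0-1|\le CG(x)^{-4/15+\eps}.
\]
\end{lem}

\begin{proof}
For a suitable $a$, Proposition \ref{prop:local} applies to all dyadic $b>a$ with the same $D$. It is therefore enough to show that $R_b\to0$. The first term of $R_b$ is $o(h_0(b))$. By \eqref{QL} and \eqref{tailS}, the second is at most $C\int_{b/2}^\infty(Lh+Lh_0)\,dx$. This tends to zero, because $\int_1^\infty Lg\,dx=\int_{(0,\infty)}(\int_\lambda^\infty\kappa)\,\mu(d\lambda)<\infty$ for all $g\in\MM$.
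\end{proof}

\begin{lem}\label{lem:points}
Any two solutions $h_1,h_2$ satisfy $h_1(T_j)=h_2(T_j)$ for all $j$.
\end{lem}

\begin{proof}
Put $\delta=h_1-h_2$ and $\psi_u=\delta\,Q_u\delta/(h_1h_2)$. Adding {\bf L1} for the pairs $(h_1,h_2)$ and $(h_2,h_1)$ gives
\begin{equation}\label{mono}
\int\psi_u\,d\Pi\le0 ,
\end{equation}
and the integral converges absolutely.

Let $x$ be large and dyadic, and write $G=G(x)$ and $s=\langle(Q_u\delta/h_0)^2\rangle_x^{1/2}$. All bounds below are uniform in $u$. By \eqref{smooth} and Lemma \ref{lem:rate}, $\|\psi_u\|_x\le C$ and $\langle|\psi_u|\rangle_x\le CG^{-2/5+\eps}s$. Using Lemma \ref{lem:noise}(ii) with $\ell=G^{-2/5}$, and the second bound of Lemma \ref{lem:rate}, we obtain
\begin{align*}
\Big|\int_{(x,2x]}\psi_u\,d\Pi-\int_x^{2x}\frac{\delta\,Q_u\delta}{h_0}\,dt\Big|
&\le\Big|\int_{(x,2x]}\psi_u\,dW\Big|+\int_x^{2x}|\psi_u|\Big|1-\frac{h_1h_2}{h_0^2}\Big|h_0\,dt\\
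&\le C(G^{7/10+\eps}+G^{11/15+\eps})\langle|\psi_u|\rangle_x+CG^{-1/10+\eps}\\
&\le CG^{1/3+2\eps}s+CG^{-1/10+\eps}\\
&\le\frac12\int_x^{2x}\frac{(Q_u\delta)^2}{h_0}\,dt+CG^{-1/20}.
\end{align*}
The last step holds because the integral in it is at least $cGs^2$.

Sum over dyadic $x\in[a,b)$, with $a$ large, and apply {\bf L2} with $w=1/h_0$. For fixed $u$, the boundary term in {\bf L2} vanishes as $b\to\infty$. Hence $\int_{(a,\infty)}\psi_u\,d\Pi\ge-CG(a)^{-1/20}$, and by \eqref{mono},
\[
\sum_{T_j\le a}\psi_u(T_j)\le CG(a)^{-1/20}.
\]
As $u\to\infty$, \eqref{Q} shows that $Q_u\delta\to\delta-\delta(\infty)=\delta$ pointwise. So $\sum_{T_j\le a}(\delta^2/(h_1h_2))(T_j)\le CG(a)^{-1/20}$. Now let $a\to\infty$.
\end{proof}

Two solutions therefore have the same measure $S$, and their representing measures have the same mass at $0$. Their difference is
\begin{equation}\label{diff}
\delta(t)=\int\kappa(\lambda t)\,\nu(d\lambda),\qquad\delta(T_j)=0\ \text{ for all }j,
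\end{equation}
where $\nu$ is a finite signed measure carried by those $\lambda\in(0,z_0/T_1]$ for which $\int\kappa(\lambda t)(dS-dt)=0$. It remains to show that $\delta\equiv0$.

\subsection{Proof of Proposition \ref{prop:uniq} for the kernels A$_k$}
The idea of comparing the number of knots with the number of data points comes from the finite sample results of \cite{GJWb} and Seregin \cite{S}. Put
\[
\Psi(y)=\int_{(0,y]}(y-t)^{k-1}(dS-dt).
\]
Then $\Psi\le0$ by \eqref{fit}, $\Psi^{(k-2)}$ is absolutely continuous, and $\Psi^{(k-1)}(y)=(k-1)!\{S(y)-y\}$. Between the $T_j$, $\Psi$ is a polynomial of degree exactly $k$. Its set $\ZZ$ of positive zeros is thus finite in each bounded interval. By \eqref{diff}, $\delta$ is a $C^{k-2}$ spline of degree at most $k-1$ with knots in $\ZZ$.

Let $\sch(\psi)$ be the number of strict sign changes of $\psi$ inside a given interval. We use Rolle's theorem in the following form. If $\psi\not\equiv0$ is absolutely continuous and vanishes at $e\in\{0,1,2\}$ of the endpoints, then $\sch(\psi')\ge\sch(\psi)-1+e$. If the closed interval contains $p$ points of $\ZZ$, then $\sch(\Psi')\ge2p-3$, since $\Psi$ is negative between consecutive zeros. Hence
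\begin{equation}\label{sc}
\sch\{S(y)-y\}\ge2p-k-1 .
\end{equation}

\emph{Step 1: $\delta$ vanishes on intervals arbitrarily far out.}
Let $m=k(k+2)$. Almost surely $T_{i+m}^\gamma-T_i^\gamma<1/2$ for infinitely many $i$. For such $i$, the interval $J=[T_i,T_{i+m}]$ has length at most $1/(2h_0(T_{i+m}))$. If $i$ is large, each jump of $S$ in $J$ exceeds this length, because $h_1/h_0\to1$. Every value of $S(y)-y$ in $J$ after a jump then exceeds every value in $J$ before it. So $S(y)-y$ has at most three sign changes in $J$. By \eqref{sc}, $J$ contains at most $k+1$ points of $\ZZ$. One of the polynomial pieces of $\delta$ in $J$ therefore contains $k$ of the $T_j$, and $\delta$ vanishes on that piece.

\emph{Step 2: counting zeros.}
Suppose that $\delta\not\equiv0$. Let $[\alpha,\beta]$ be a maximal run of consecutive knot intervals on none of which $\delta$ vanishes identically. By Step 1, $\beta<\infty$. Then $\beta\in\ZZ$ and $\alpha\in\ZZ\cup\{0\}$. The functions $\delta,\dots,\delta^{(k-2)}$ vanish at $\beta$, and also at $\alpha$ if $\alpha>0$. Let $p$ be the number of points of $\ZZ$ in $[\alpha,\beta]$, and let $q$ be the number of $T_j$ in $(\alpha,\beta)$.

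Suppose that $\alpha>0$. Then $\sch(\delta')\ge q+1$, and so $\sch(\delta^{(k-1)})\ge q+k-1$. The step function $\delta^{(k-1)}$ has $p-1$ pieces, so $q\le p-k-1$. Since $S(y)-y$ decreases between its $q$ jumps, it has at most $2q+1\le2p-2k-1$ sign changes. This contradicts \eqref{sc}.

Suppose that $\alpha=0$. Then $\sch(\delta^{(k-1)})\ge\sch(\delta')\ge q$, and there are $p$ pieces, so $q\le p-1$. The functions $\Psi,\dots,\Psi^{(k-2)}$ vanish at $0$, so $\sch(\Psi^{(k-1)})\ge\sch(\Psi')\ge2p-1$. But $S(y)-y$ is negative before its first jump, and so has at most $2q\le2p-2$ sign changes. This is again a contradiction. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:uniq} for the kernels B$_r$}
We show that the atoms of $\nu$ are much sparser than the points $T_j$. Put $\rho=\gamma/r\le1$ and
\[
\Psi(\theta)=\int e^{-\theta t^r}(dS-dt).
\]
This function is analytic for $\operatorname{Re}\theta>0$, and $|\Psi(\theta)|\le C(\operatorname{Re}\theta)^{-1/r}$ by Lemma \ref{lem:env}(i). Following Polyanskiy and Wu \cite{PW}, we count zeros by complex analysis. The lower bound on $\Psi$ that this requires comes from the fine structure of the Poisson noise, which a solution is too smooth to cancel.

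\emph{Step 1: a lower bound for derivatives of $\Psi$.}
For each $j$ we have $|z^j\kappa^{(j)}(z)|\le C_j\kappa(z/2)$. Each derivative of $t\mapsto(h_1/h_0)(xt)$ is thus bounded on $[1,2]$, uniformly in large $x$. The Gagliardo--Nirenberg inequality $\|\psi\|_\infty\le C_j\|\psi\|_{L_2}^{2j/(2j+1)}\|\psi\|_{C^j}^{1/(2j+1)}$, with $j$ large, improves Lemma \ref{lem:rate} to
\begin{equation}\label{sharp}
|1/h_1(t)-1/h_0(t)|\le C\,G(t)^{-2/5+2\eps}/h_0(t),\qquad t\ge T_1 .
\end{equation}

For a large integer $i$, let
\[
\theta=(16/17)^i,\quad m=\lceil\theta^{-3\rho/4}\rceil,\quad\tau=(m/\theta)^{1/r},\quad\psi(t)=(e\theta t^r/m)^me^{-\theta t^r}.
\]
Then $cm^{4/3}\le G(\tau)\le m^{7/3}$. The function $\psi$ has its maximum, equal to $1$, at $\tau$. Stirling's formula gives $\int\psi^pt^q\,dt\asymp\tau^{q+1}m^{-1/2}$ for fixed $p\ge1$ and real $q$. Define
\[
U=\int\frac{\psi}{h_0}\,dW,\qquad U'=\int\frac{\psi\,G^{-2/5+2\eps}}{h_0}\,d\Pi .
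\]
These variables depend on $\Pi$ alone. Since $dS-dt=dW/h_0+(1/h_1-1/h_0)\,d\Pi$, \eqref{sharp} gives $|\int\psi\,(dS-dt)|\ge|U|-CU'$.

The standard deviation of $U$ is $\sigma\asymp\tau m^{-1/4}G(\tau)^{-1/2}$. By the Berry--Esseen bound for Poisson integrals, the Kolmogorov distance between the law of $U/\sigma$ and the standard normal law is at most
\[
C\sigma^{-3}\int\psi^3h_0^{-2}\,dt\le Cm^{1/4}G(\tau)^{-1/2}\le Cm^{-5/12}.
\]
Also $EU'\le C\sigma m^{-1/4}G(\tau)^{1/10+2\eps}\le C\sigma m^{-0.012}$. Therefore
\[
P(|U|\le\sigma m^{-0.005})+P(U'\ge\sigma m^{-0.01})\le Cm^{-0.002},
\]
with nonrandom constants. The right side is summable in $i$. Since $\sigma\ge c\tau m^{-17/12}$, the Borel--Cantelli lemma shows that almost surely, for all large $i$,
\begin{equation}\label{lower}
(e\theta/m)^m|\Psi^{(m)}(\theta)|=\Big|\int\psi\,(dS-dt)\Big|\ge\tau m^{-2}.
\end{equation}

\emph{Step 2: $\Psi$ has few zeros.}
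Suppose that $\Psi$ has $4m$ zeros in $[\theta,17\theta/16]$. We have $|\Psi|\le C\tau$ on the disc $|z-\theta|\le\theta/2$. The Blaschke factor of each of these zeros, relative to this disc, has modulus at most $1/2$ on the circle $|z-\theta|=\theta/8$. So $|\Psi|\le C\tau2^{-4m}$ on that circle. By Cauchy's estimate, the left side of \eqref{lower} is then at most
\[
C(e/m)^mm!\,8^m2^{-4m}\tau\le C\sqrt m\,2^{-m}\tau .
\]
For large $i$ this contradicts \eqref{lower}.

List the zeros of $\Psi$ in $(0,(z_0/T_1)^r]$ as $\theta_1>\theta_2>\cdots$. Summing over $i$, we see that $O(s^{-3\rho/4})$ of them exceed $s$, as $s\searrow0$. Put $t_j=T_j^r\sim j^{1/\rho}$. Either the list is finite, or $\theta_j=O(j^{-4/(3\rho)})$ and hence $\theta_jt_j\to0$.

\emph{Step 3: interpolation.}
By \eqref{diff}, $d_0(x)\equiv\delta(x^{1/r})=\sum_j\nu_je^{-\theta_jx}$ with $\sum|\nu_j|<\infty$, and $d_0$ vanishes at every $t_j$. Define $d_l=d_{l-1}+d_{l-1}'/\theta_l$. Then
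\[
d_l(x)=\sum_{j>l}\nu_je^{-\theta_jx}\prod_{i\le l}(1-\theta_j/\theta_i),\qquad\text{so}\quad\sup_{x\ge0}|d_l(x)|\le\sum_{j>l}|\nu_j| .
\]
We have $(e^{\theta_lx}d_{l-1})'=\theta_le^{\theta_lx}d_l$. By Rolle's theorem, each step from $d_{l-1}$ to $d_l$ loses at most one zero in any interval. Hence $d_{l-1}$ has a zero in $[0,t_l]$. Integrating from that zero gives
\[
\sup_{[0,t_l]}|d_{l-1}|\le(e^{\theta_lt_l}-1)\sup_{[0,t_l]}|d_l| .
\]
By iteration,
\[
\sup_{[0,t_1]}|d_0|\le\prod_{j\le l}(e^{\theta_jt_j}-1)\cdot\sum_{j>l}|\nu_j| .
\]
If the list is finite, the right side vanishes at its last index. Otherwise it tends to $0$ by Step 2. So $d_0=0$ on $[0,t_1]$, and $\delta\equiv0$ by analyticity. \hfill$\Box$

\section{Application to Mixtures}\label{sec:mix}

The behavior of $f_0$ at zero reflects the upper tail of $H_0$. Since $f_0(0)=\kappa(0)\int\lambda\,dH_0$, hypothesis {\bf G0} says that $H_0$ has a finite mean. If instead the tail of $H_0$ is regularly varying with index $-\gamma\in(-1,0)$, Breiman's lemma \cite{Br} gives
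\[
F_0(x)\sim H_0((1/x,\infty))\int z^{-\gamma}\kappa(z)\,dz\qquad\text{as }x\searrow0,
\]
so that \eqref{gned} holds. Theorem \ref{thm:main} then describes the moments of $\widehat H_n$.

\begin{cor}\label{cor:mom}
Under \eqref{model} and \eqref{gned}, for every $p\ge1$,
\[
na_n^p\int\lambda^p\,\widehat H_n(d\lambda)\to_d\int\lambda^{p-1}\,\widehat\mu(d\lambda),
\]
and the limit is almost surely positive and finite.
\end{cor}

\begin{proof}
The left side is the moment of order $p-1$ of the measure that represents $na_n\fh(a_n\cdot)$, so Theorem \ref{thm:main}(i) applies. The limit is positive because $\hh$ is not constant. For $\gamma<1$ this follows from $\hh\sim h_0$, and for $\gamma=1$ from Proposition \ref{prop:Y}(ii).
\end{proof}

Consider a population with exponential lifetimes whose failure rates have law $H_0$ with finite mean. The MLE of the mean failure rate satisfies
\[
\int\lambda\,d\widehat H_n\Big/\int\lambda\,dH_0\to_dY_{\kappa,1}>1 .
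\]
It is thus inconsistent for every such $H_0$, even a point mass, and the limiting factor has infinite mean. The estimated variance of the failure rates grows at the exact rate $n$.

For a bounded convex density we have $\fh'(0+)=-2\int\lambda^2d\widehat H_n$. The plug-in estimator of the derivative needed in Hampel's problem therefore satisfies
\[
n^{-1}\fh'(0+)\to_d-2f_0(0)^2\int\lambda\,\widehat\mu(d\lambda)<0 .
\]

\appendix

\section{Proofs for Section 1}

Since $xf_0(2x)\ge F_0(3x)-F_0(2x)$, condition \eqref{gned} provides $x_0>0$ and $D_0$ such that
\begin{equation}\label{doub}
F_0(x)\le D_0\,xf_0(2x),\qquad0<x\le x_0 .
\end{equation}
We need two lemmas. The first controls the influence of the data away from zero. The second gives ratio consistency down to a large multiple of $a_n$.

\begin{lem}\label{lem:far}
Almost surely, $\fh\to f_0$ uniformly on $[x,\infty)$ for every $x>0$, and
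\[
r_n\equiv\sup_{x_0/2\le\beta\le x_0}\bigg\{\frac{\sup_{x\ge\beta}(\fh-f_0)^2}{\fh(\beta)}+\sup_{v>0}\frac1v\Big|\int_{(\beta,\infty)}Q_v(\fh-f_0)\Big(dx-\frac{d\FF_n}{\fh}\Big)\Big|\bigg\}\to0 .
\]
\end{lem}

\begin{proof}
The first claim follows from the convexity argument of \cite{Pf,vdG}, which we recall. By \eqref{fit}, $\int(f_0/\fh)\,d\FF_n\le1$. Jensen's inequality gives $\int2\fh/(\fh+f_0)\,d\FF_n\ge1$, and hence
\[
\frac12\int\frac{(\fh-f_0)^2}{\fh+f_0}\,dx\le\int\frac{2\fh}{\fh+f_0}\,d(\FF_n-F_0).
\]
The last integrand is bounded by $2$, and it has uniformly bounded variation on each compact subinterval of $\{x>0:f_0(x)>0\}$. So the right side tends to $0$ by the Glivenko--Cantelli theorem. Thus $\fh\to f_0$ in $L_1$. Uniform convergence on $[x,\infty)$ follows, since the functions are monotone and $f_0$ is continuous. This also handles the first term of $r_n$.

Let $f$ be $\fh$ or $f_0$, with mixing distribution $H$. The function $\psi=v^{-1}Q_vf$ is nonincreasing. By \eqref{QL} and the Cauchy--Schwarz inequality,
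\[
0\le\psi(x)\le\int\lambda^2\kappa(\lambda x)\,H(d\lambda)\le Cf(x)^{1/2}x^{-3/2}.
\]
Take $B>x_0$ with $f_0(B)>0$. The signed measure $dx-d\FF_n/\fh$ tends to zero uniformly over subintervals of $[x_0/2,B]$. So the integral of $\psi$ over $(\beta,B]$ tends to zero, uniformly in $\beta$ and $v$. By \eqref{tailS}, the integral over $(B,\infty)$ is at most $C\{f(B)/B\}^{1/2}$ in absolute value. Finally, $B$ can be chosen to make $f_0(B)$ arbitrarily small.
\end{proof}

From now on we write
\[
g_n(t)=na_n\fh(a_nt),\quad g_{0,n}(t)=na_nf_0(a_nt),\quad N_n(t)=n\FF_n(a_nt),\quad G_n(t)=nF_0(a_nt).
\]
Then $g_n$ is a fit to $N_n$; we call its measure $\mu_n$. By \eqref{gned} and concavity, $G_n(t)\to t^\gamma$ and $g_{0,n}\to h_0$, uniformly on compact subsets of $(0,\infty)$. We use Daniels' identity $P(\sup\FF_n/F_0\ge1/\eta)=\eta$ for $0<\eta<1$; see \cite{D}.

\begin{lem}\label{lem:ratio}
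Let $\zeta_n(A)=\sup_{Aa_n\le x\le x_1}|\fh(x)/f_0(x)-1|$. For every $\eta'>0$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}P(\zeta_n(A)>\eta')=0 .
\]
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$, and let $b_n$ be the dyadic number with $x_0/2<a_nb_n\le x_0$. By \eqref{doub}, $G_n(2x)\ge(1+1/D_0)G_n(x)$ for $x\le b_n$. By Lemma \ref{lem:noise}(i) and Daniels' identity, we can choose a large dyadic $a$ such that, for all large $n$, the following event has probability at least $1-2\eta$: every dyadic $x\in[a/2,b_n]$ is good for $N_n$ and $g_{0,n}$, and $N_n\le G_n/\eta$ everywhere. We work on this event. Constants may depend on $\eta$ and $f_0$, but not on $n$.

Let $t\in[a/2,b_n]$. Lemma \ref{lem:env}(iii), the concavity of $G_n$ and \eqref{doub} give
\[
g_n(t)\le CG_n(t)/t\le Cg_{0,n}(t).
\]
Let $x$ be the dyadic number in $[t,2t)$. Since $x$ is good and $a$ is large, $N_n((x,2x])\ge G_n(x)/(2D_0)$. Lemma \ref{lem:env}(i) then gives $g_n(t)\ge cG_n(t)/t\ge cg_{0,n}(t)$. So Proposition \ref{prop:local} applies with $b=b_n$.

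A change of variables shows that $R_{b_n}\le na_nr_n$. For $u\le b_n$, we have $una_n/G_n(u)=a_nu/F_0(a_nu)\le x_0/F_0(x_0)$. Also $G_n(a)+N_n(a)\le C$. Hence
\[
\sup_{[u,2u]}|g_n/g_{0,n}-1|^3\le C\{G_n(u)^{-1/2}+r_n\}\qquad\text{for dyadic }u\in[a,b_n).
\]
This controls the supremum over $[Aa_n,x_0/2]$ for large $A$. Lemma \ref{lem:far} controls the rest, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit} and Theorem \ref{thm:main}(i)]
Let $T_{n,1}<T_{n,2}<\cdots$ be the points of $N_n$. The variables $G_n(T_{n,j})/n$ are uniform order statistics, so $(T_{n,j})_{j\ge1}\to_d(T_j)_{j\ge1}$. By Lemma \ref{lem:env}, $\mu_n$ is carried by $[0,z_0/T_{n,1}]$, and
\[
\kappa(0)\mu_n([0,\infty))=g_n(0)\le C\sup_{t>0}\frac{N_n(t)}t\le C\Big(\sup\frac{\FF_n}{F_0}\Big)\frac{G_n(T_{n,1})}{T_{n,1}}=O_p(1).
\]
So the triples $((T_{n,j})_j,\,\mu_n,\,(\zeta_n(A)\wedge1)_{A=1,2,\dots})$ form a tight sequence.

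Take a subsequence that converges in law to $((T_j)_j,\mu,(\zeta(A))_A)$. By Skorohod's theorem we may assume almost sure convergence. Lemma \ref{lem:closed} shows that $g_n$ converges, uniformly on bounded intervals, to a fit $h$ to $\Pi$. Moreover
\[
\sup_{t\ge A}|h(t)/h_0(t)-1|\wedge1\le\zeta(A).
\]
The sequence $\zeta(A)$ is nonincreasing, and by Lemma \ref{lem:ratio} it tends to $0$ in probability, hence almost surely. Thus $h$ is almost surely a solution.

By Proposition \ref{prop:uniq}, the conditional law of $\mu$ given $\Pi$ is the point mass at the measure of the only solution. The solution is therefore a measurable function of $\Pi$, and the limit law does not depend on the subsequence. This proves Theorem \ref{thm:main}(i).

It also proves Theorem \ref{thm:limit}, because every $\gamma$ occurs in \eqref{gned}. For $\gamma=1$ take $f_0=\kappa$, and for $\gamma<1$ take $H_0(d\lambda)=\gamma\lambda^{-\gamma-1}d\lambda$ on $[1,\infty)$.
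\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Suppose first that $c<\infty$, and use a representation in which $g_n\to\hh$ almost surely. If $f_0(0)<\infty$, then $g_{0,n}\to1$ uniformly on bounded intervals, and the claim follows.

If $f_0(0+)=\infty$, fix $\eta\in(0,c)$. On $[\eta,c+1]$, $g_n/g_{0,n}$ converges uniformly to $\hh/h_0$. On $(0,\eta]$, this ratio has limit $0$ at the origin and is at most $g_n(0)/g_{0,n}(\eta)$. So the supremum of $|g_n/g_{0,n}-1|$ over $(0,\eta]$ lies between $1$ and $\max\{1,\hh(0)/h_0(\eta)-1\}+o(1)$. As $\eta\searrow0$, $\hh(0)/h_0(\eta)$ tends to $(\hh/h_0)(0+)$, which gives the claim.

The case $c=\infty$ follows from the case of finite $c$ and Lemma \ref{lem:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The condition $nF_0(y_n)\to\infty$ is equivalent to $y_n/a_n\to\infty$. Under it, Lemma \ref{lem:ratio} gives the uniform convergence. If it fails, then $y_n/a_n\to t\in[0,\infty)$ along a subsequence, and there $na_n\fh(y_n)\to_d\hh(t)$. By Lemma \ref{lem:env}(i), $\hh(t)\ge\Pi([t,t+1])/(C_0(t+1))$, so $\hh(t)$ is not degenerate. Hence the ratio of $\fh(y_n)$ to a nonrandom sequence cannot tend to $1$ in probability.
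\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cases}]
Integrating $f_0$ shows that \eqref{gned} holds, with $\gamma=1$, $1$ and $1-\alpha$ in the three cases. We may take $a_n^{-1}$ equal to $nf_0(0)$, $C_1n(\log n)^\beta$ and $\{nC_2/(1-\alpha)\}^{1/(1-\alpha)}$, respectively. When $\gamma=1$, $\hh$ decreases to $1$, so $\sup_t|\hh(t)-1|=Y_{\kappa,1}-1$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Y}]
(i) Since $\widetilde f_n(0)=\sup_{t>0}\FF_n(t)/t$, this follows from parts (i) and (iii) of Lemma \ref{lem:env}.

(ii) We have $Y_{\kappa,1}\ge1$. Equality forces $\hh\equiv1$, and then \eqref{fit} gives
\[
V_m\equiv m^{-1/2}\int\kappa(t/m)\,(d\Pi-dt)\le0\qquad\text{for all }m\ge1 .
\]
The variables $V_m$ have a nondegenerate normal limit, so $P(\limsup V_m\ge1)>0$. This event does not depend on the restriction of $\Pi$ to any bounded interval. By the zero-one law it has probability one.

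(iii) Let $z_*$ be the unique maximizer of $z\kappa(z)$. It equals $1/k$ for {\bf A}$_k$ and $r^{-1/r}$ for {\bf B}$_r$, so $c_\kappa=\kappa(0)z_*$. Put $M=\sup_{j\ge2}j/T_j$ and $Y=Y_{\kappa,\gamma}$. Since $\hh(\infty)=\lim j/T_j\le M$, Lemma \ref{lem:env}(iii) gives
\begin{equation}\label{hM}
\hh(t)\le C\max\{1/(t\vee T_1),M\}.
\end{equation}

We claim that for every $\eta'>0$ there is an $\eta\in(0,1)$ such that $T_1M\le\eta$ implies $|T_1Y-c_\kappa|\le\eta'$. Consider any sequence of configurations with $T_1M\to0$, and rescale each so that $T_1=1$. All other points then tend to infinity. The representing measures are carried by $[0,z_0]$, and have bounded mass by \eqref{hM}. By Lemma \ref{lem:closed}, any subsequential limit $g$ is a fit to the unit mass at $1$. By \eqref{hM}, $g(\infty)=0$. Condition \eqref{fit} reads $\lambda\kappa(\lambda)\le g(1)$, with equality $\mu$-almost everywhere, and $\mu\ne0$. So $\mu$ is an atom of size $z_*$ at $z_*$, and $g(0)=c_\kappa$. This proves the claim.

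As $y\to\infty$, we have $P(T_1<s/y)\sim(s/y)^\gamma$ for each $s>0$, while
\[
P(M>y)\le\sum_{j\ge2}P(\Pi(j/y)\ge j)\le\sum_{j\ge2}\frac{(j/y)^{\gamma j}}{j!}=O(y^{-2\gamma}).
\]
On the event $\{T_1M>\eta\}$, both $1/T_1$ and $Y$ are at most $CM/\eta$, by \eqref{hM}. This event thus contributes $O(y^{-2\gamma})$ to the tails of both variables. On its complement the claim applies. Letting $\eta'\to0$ completes the proof.
\end{proof}

\section{Facts about Subordinators}

A subordinator $\xi$ is a nondecreasing L\'evy process with $\xi_0=0$. Its Laplace exponent $\phi$ is defined by $Ee^{-s\xi_t}=e^{-t\phi(s)}$. The Laplace exponents are exactly the functions
\[
\phi(s)=s\Big\{d+\int_0^\infty e^{-sy}\,\overline\nu(y)\,dy\Big\},
\]
where $d\ge0$ and $\overline\nu$ is nonincreasing, integrable at $0$, and tends to $0$ at infinity. The ratio $K(s+1)/K(s)$ of Section \ref{sec:loc} has this form for each of our kernels.
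\begin{itemize}
\item For {\bf A}$_k$ it is $s/(s+k)$, with $d=0$ and $\overline\nu(y)=e^{-ky}$.
\item For {\bf B}$_1$ it is $s$, with $d=1$ and $\overline\nu=0$.
\item For {\bf B}$_r$ with $r>1$ it is $\Gamma((s+1)/r)/\Gamma(s/r)$. The beta integral gives $d=0$ and $\overline\nu(y)=(e^{ry}-1)^{-1/r}/\Gamma(1-1/r)$.
\end{itemize}

For $x>0$ and $u\ge0$, let $Z_u^x=xe^{\xi_t}$, where $t$ solves $x\int_0^te^{\xi_v}dv=u$. Lamperti \cite{La} proved that $Z$ is a time-homogeneous Markov process. It is self-similar, in the sense that $\lambda Z_u^x=Z_{\lambda u}^{\lambda x}$ for $\lambda>0$. Its semigroup is $P_u\psi(x)=E\psi(Z_u^x)$.

If $\phi\not\equiv0$, the variable $I=\int_0^\infty e^{-\xi_t}dt$ is positive and finite, and its moments are
\begin{equation}\label{moments}
EI^m=\frac{m!}{\phi(1)\cdots\phi(m)},\qquad m=1,2,\dots;
\end{equation}
see \cite{BY}.

\begin{thebibliography}{99}

\bibitem{B07} Balabdaoui, F. (2007). Consistent estimation of a convex density at the origin. \emph{Math. Methods Statist.} {\bf16}, 77--95.

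\bibitem{BFW} Balabdaoui, F., Foucart, S. and Wellner, J. A. (2013). On the Hermite spline conjecture and its connection to $k$-monotone densities. arXiv:1301.3190.

\bibitem{BJPSW} Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. and Wellner, J. A. (2011). On the Grenander estimator at zero. \emph{Statist. Sinica} {\bf21}, 873--899. arXiv:0902.4453.

\bibitem{BW07} Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. \emph{Ann. Statist.} {\bf35}, 2536--2564.

\bibitem{BW10} Balabdaoui, F. and Wellner, J. A. (2010). Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. \emph{Stat. Neerl.} {\bf64}, 45--70.

\bibitem{BY} Bertoin, J. and Yor, M. (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable. \emph{Electron. Comm. Probab.} {\bf6}, 95--106.

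\bibitem{Br} Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} {\bf10}, 323--331.

\bibitem{D} Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London Ser. A} {\bf183}, 405--435.

\bibitem{GW} Gao, F. and Wellner, J. A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. \emph{Sci. China Ser. A} {\bf52}, 1525--1538.

\bibitem{GS} Ghosal, P. and Sen, B. (2016). On univariate convex regression. arXiv:1608.04167.

\bibitem{GJWa} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. \emph{Ann. Statist.} {\bf29}, 1620--1652.

\bibitem{GJWb} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.} {\bf29}, 1653--1698.

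\bibitem{J} Jewell, N. P. (1982). Mixtures of exponential distributions. \emph{Ann. Statist.} {\bf10}, 479--484.

\bibitem{KL} Kulikov, V. N. and Lopuha\"a, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. \emph{Ann. Statist.} {\bf34}, 742--768.

\bibitem{La} Lamperti, J. (1972). Semi-stable Markov processes. I. \emph{Z. Wahrsch. Verw. Gebiete} {\bf22}, 205--225.

\bibitem{L} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} {\bf11}, 86--94.

\bibitem{Pf} Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference} {\bf19}, 137--158.

\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

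\bibitem{RD} Ryter, D. B. and D\"umbgen, L. (2024). On the tails of log-concave density estimators. arXiv:2409.17910.

\bibitem{S} Seregin, A. (2010). Uniqueness of the maximum likelihood estimator for $k$-monotone densities. \emph{Proc. Amer. Math. Soc.} {\bf138}, 4511--4515.

\bibitem{vdG} van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} {\bf21}, 14--44.

\bibitem{WS} Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statist. Sinica} {\bf3}, 501--515.

\end{thebibliography}

\end{document}
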